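# The Monte Carlo Rate Is Nearly Optimal for Renoise-Denoise Priors in High Dimension, Even with Exact Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

FlowADMM solves inverse problems with a prior step that averages a flow denoiser over injected Gaussian noise. Its convergence theory treats this average as exact, while its implementation estimates it by Monte Carlo. We show that in high dimension no implementation can do much better in the worst case. Fix the terminal time and a quadratic data term of bounded weighted curvature in dimension $d$. If $\log B=o(d)$, every adaptive randomized algorithm with $B$ flow evaluations has worst-case mean squared distance at least $d\,B^{-1-o(1)}$ from the FlowADMM limit. This holds for exact flows of smooth, strongly log-concave priors, even when the algorithm may query every time and receives full Jacobians. For Lipschitz networks and $B\le d/2$ ordinary evaluations, the bound improves to $\Omega(d/B)$. On the same classes, and for data of bounded scale, FlowADMM with a geometric late-heavy sample schedule attains $O(d/B)$. Deterministic algorithms with $B\le d/2$ gain at most a constant factor over making no query. The restriction on the budget is essential: for these exact flows, the optimal error decays faster than any power of $B$ once $\log B/d\to\infty$.

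## 1 Introduction

A linear inverse problem asks for an image $x\in\mathbb R^d$ given a noisy version $y$ of $Ax$. Plug-and-play (PnP) methods [1] alternate between a step on the data term
$$F_y(x)=\tfrac12\|Ax-y\|^2$$
and a call to a denoiser, which acts as the prior. With a large generative network, the number of denoiser calls usually determines the running time.

Diffusion and flow denoisers expect noisy inputs, so several recent methods add noise to the iterate before denoising it [2, 3]. Sommerhoff and Moeller [4] take the expectation of this step, the *mean renoise-denoise operator* $\bar S_t$, as the prior in ADMM. They analyze the resulting method, FlowADMM, assuming that $\bar S_t$ is evaluated exactly. Their implementation replaces it by a sample mean and spends most of a fixed evaluation budget in the last iterations. They name the gap between the two versions as a limitation.

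This gap raises the question of whether a better implementation could converge as fast as the exact iteration. There are reasons to hope so. The algorithm generates the noise itself, so it can use antithetic pairs, quasi-Monte Carlo points or control variates. An exact denoiser is real analytic. Above all, an exact flow already contains Gaussian averages, since its values at earlier times describe the same prior under stronger smoothing. Classical lower bounds for integration do not cover an oracle of this kind.

We show that in high dimension none of these resources improves the worst-case Monte Carlo exponent. For a fixed terminal time $t\in(0,1)$, our contributions are the following:

- For exact flows of strongly log-concave priors and $\log B=o(d)$, we prove that no algorithm finds even one point on the graph of $\bar S_t$ with worst-case mean squared residual below $d\,B^{-1-o(1)}$. This gives a lower bound for every forward operator and every measurement.
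- For networks satisfying the Lipschitz condition of [4] and $B\le d/2$ evaluations without derivatives, we remove the $o(1)$.
- For deterministic algorithms and exact flows, we prove the bounds $\Omega(d)$ when $B\le d/2$ and $d\,B^{-o(1)}$ when $\log B=o(d)$.
- On the classes considered, we match the randomized bounds with a late-heavy FlowADMM schedule. We also show that the exact-flow barrier disappears when $\log B/d\to\infty$.

## 2 Preliminaries

### 2.1 Flow matching

Let $\gamma=\mathcal N(0,I_d)$. For independent $x_0\sim\gamma$ and $x_1\sim p$, put $x_s=sx_1+(1-s)x_0$. A velocity field $v$ defines denoisers $D_s=I+(1-s)v_s$ for $s\in[0,1)$. The *exact flow* of the prior $p$ is the minimizer of the flow matching loss [5], for which $D_s(x)=\mathbb E[x_1\mid x_s=x]$.

Throughout, $Z$ is a standard Gaussian vector and $P_af(\mu)=\mathbb Ef(\mu+\sqrt a Z)$. Set
$$\alpha_s=\frac{s}{s^2+(1-s)^2},\qquad c_s=\frac{(1-s)^2}{s^2+(1-s)^2}.$$
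If $p\propto e^V\gamma$, the law of $x_1$ given $x_s=x$ is proportional to $e^V\,\mathcal N(\alpha_sx,c_sI)$. Hence
$$D_s(x)=\alpha_sx+c_s\,(\nabla\log P_{c_s}e^V)(\alpha_sx).\tag{1}$$

### 2.2 FlowADMM

Fix $t\in(0,1)$ and $\tau>0$. The mean renoise-denoise operator is
$$\bar S_t(w)=\mathbb E\,D_t(tw+(1-t)Z).$$
Starting from $z_0=A^\top y$ and $u_0=0$, FlowADMM iterates
$$x_{k+1}=\operatorname{prox}_{\tau F_y}(z_k-u_k),\qquad z_{k+1}=\bar S_t(x_{k+1}+u_k),\qquad u_{k+1}=u_k+x_{k+1}-z_{k+1}.\tag{2}$$
The Monte Carlo version estimates $\bar S_t$ in iteration $k$ from $N_k$ fresh samples. For the varying time schedules of [4], $t$ is the terminal time, which determines the limit.

### 2.3 Query model

A *query of order $r$* is a pair $(s,x)\in[0,1)\times\mathbb R^d$. Its answer is the exact value of $v_s(x)$ and of all spatial derivatives up to order $r$. Thus $r=0$ is an ordinary flow evaluation, and $r=1$ also returns the full Jacobian.

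An *algorithm with budget $B$* makes at most $B$ queries. Its queries and its output are measurable functions of a random seed and the earlier answers. It knows $A,y,\tau,t$ and the class containing $v$, and its computation is unrestricted.

## 3 The cost of renoise-denoise priors

All proofs are in Appendix A. We fix $t$, $r$ and a number $\kappa\in(0,\frac12]$. The letter $C$ denotes positive constants that depend only on these three parameters and may change between occurrences.

### 3.1 Mean renoise-denoise operator

Write
$$c=c_t,\qquad b=t\alpha_t=1-c,\qquad \beta=(1-t)\alpha_t=\sqrt{bc},\qquad \rho=1-bc/2.$$
For an exact flow, (1) gives
$$\bar S_t(w)=bw+c\,\mathbb E\,(\nabla\log P_ce^V)(bw+\beta Z).\tag{3}$$
In particular, $\bar S_t(w)=bw$ for $p=\gamma$. So the ideal operator need not fix data points, contrary to Remark 1 of [4]. We use no result of that paper in our proofs.

**Definition 1.** The class $\mathcal P_d$ consists of the priors $p\propto e^V\gamma$ with $V\in C^2(\mathbb R^d)$, $\|\nabla^2V\|\le\kappa$ and $\|\nabla V\|\le\kappa\sqrt d$ everywhere. The class $\mathcal V_d$ consists of the velocity fields such that

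1. $v_t$ has Lipschitz constant less than $1/(1-t)$;
2. $2\bar S_t-I$ is $(2\rho-1)$-Lipschitz;
3. $\|\bar S_t(w)-bw\|\le\sqrt d$ for all $w$.

Priors in $\mathcal P_d$ are strongly log-concave with condition number at most $(1+\kappa)/(1-\kappa)$, which may be arbitrarily close to one. Condition 1 is the network assumption of [4, Proposition 1]. Imposing conditions 2 and 3 as well only strengthens a lower bound.

**Lemma 1.** *The exact flow of every $p\in\mathcal P_d$ belongs to $\mathcal V_d$.*

### 3.2 Reduction from ADMM

**Lemma 2.** *Let $v\in\mathcal V_d$, and let $A$, $y$ and $\tau>0$ be arbitrary. In (2), the variable $w_k=x_{k+1}+u_k$ evolves by a $\rho$-contraction. Let $w^*$ be its fixed point and $z^*=\bar S_t(w^*)$. Then for every $z\in\mathbb R^d$,*
$$\|z-\bar S_t(z-\tau\nabla F_y(z))\|\le(2+\tau\|A\|^2)\,\|z-z^*\|.\tag{4}$$
*If primes refer to a second field in $\mathcal V_d$, then*
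$$\max\{\|w^*-w'^*\|,\|z^*-z'^*\|\}\le\frac{\|\bar S_t(w^*)-\bar S'_t(w^*)\|}{1-\rho}.\tag{5}$$

The exact iteration therefore converges linearly to a unique reconstruction $z^*$. By (4), an approximation of $z^*$ yields, without further queries, a pair $(\hat w,\hat z)$ with $\hat z\approx\bar S_t(\hat w)$. We prove lower bounds for the easier task of finding *any* such pair. They also apply to the fixed-point residual of averaged PnP-Flow [2] and to the gradient of the SNORE objective [3], since both are multiples of a residual $\hat z-\bar S_t(\hat w)$.

### 3.3 Lower bounds

For $B\ge2$ and $d>\log B$, define
$$\Delta=\sqrt{\log B}+\frac{\log B}{\log(d/\log B)}.$$
If $B\to\infty$ and $\log B=o(d)$, then $e^{C\Delta}=B^{o(1)}$.

**Theorem 1 (exact flows).** *Let $B\ge2$ and $d\ge C\log B$. For every randomized algorithm that makes $B$ queries of order $r$ and outputs $(\hat w,\hat z)$, there is a prior in $\mathcal P_d$ whose exact flow gives*
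$$\mathbb E\|\hat z-\bar S_t(\hat w)\|^2\ \ge\ \frac dB\,e^{-C\Delta}.$$

The proof rests on the position of the logarithm in (1) and (3). A query at any time is determined by a few *linear* functionals of the density. The operator $\bar S_t$ averages *after* taking the logarithm, so it has a quadratic part of high rank.

We perturb $\gamma$ on a small block of coordinates with $M\approx B$ Gaussian coefficients. The quadratic part then has $M$ singular values of size at least about $1/M$, wherever $\hat w$ lies. After any $M/4$ linear measurements, at least half of them survive and leave a variance of about $M\cdot M^{-2}$. Independent blocks supply the factor $d$.

**Remark 1.** *Suppose the algorithm instead receives $B$ exact expectations $\int g\,dp$ of adaptively chosen real functions of polynomial growth. Then Theorem 1 holds with right-hand side $B^{-1}e^{-C\Delta}$.*

The posterior mean for any bounded likelihood is determined by $d+1$ such expectations. So, within this range of budgets, even an oracle for exact Bayesian reconstructions leaves a polynomially small error rather than an exponentially small one.

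For networks that need not be exact flows, the loss $e^{C\Delta}$ disappears when the budget is below the dimension. This is the regime of the experiments in [4], where $B=500$ for $128\times128$ images.

**Theorem 2 (Lipschitz networks).** *Let $d\ge C$ and $1\le B\le d/2$. For every randomized algorithm that makes $B$ queries of order $0$ and outputs $(\hat w,\hat z)$, there is a field in $\mathcal V_d$ with*
$$\mathbb E\|\hat z-\bar S_t(\hat w)\|^2\ \ge\ \frac{d}{CB}.$$

Although $\bar S_t$ is a deterministic operator, approximating it efficiently requires randomness.

**Theorem 3 (deterministic algorithms).** *Consider a deterministic algorithm that makes $B$ queries of order $r$ and outputs $(\hat w,\hat z)$. The supremum of $\|\hat z-\bar S_t(\hat w)\|^2$ over exact flows of priors in $\mathcal P_d$ is at least*

1. *$d\,e^{-C\Delta}$, if $B\ge2$ and $d\ge C\log B$;*
2. *$d/C$, if $B\le d/2$ and $d\ge C$.*

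The pair $(0,0)$ has squared residual at most $d$. By (5), the reconstruction for the prior $\gamma$ is within squared distance $Cd$ of $z^*$. Neither needs a query, so the second bound has the optimal order.

### 3.4 Matching implementations

**Proposition 1.** *Let $v\in\mathcal V_d$ and $B\ge2$. Run Monte Carlo FlowADMM at the fixed time $t$ for $K=\lfloor B/2\rfloor$ iterations, with*
$$N_k=\Big\lceil \tfrac B2(1-\rho)\rho^{K-1-k}\Big\rceil,\qquad k=0,\dots,K-1.$$
*It uses at most $B$ flow evaluations, and*
$$\mathbb E\|z_K-z^*\|^2\le \frac{Cd}{B}+C(1+\tau)^2\|A^\top y\|^2\rho^B.$$

This schedule draws a single sample in all but the last $O(\log B)$ iterations. It has the late-heavy shape that [4] proposed and tuned empirically.

The next result shows that Theorem 1 cannot extend to all budgets.

**Proposition 2.** *If $B\ge C^d$, there is a deterministic algorithm with $B$ nonadaptive queries of order $0$ whose output satisfies*
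$$\|\hat z-z^*\|^2\le C\exp(-dB^{1/d}/C)$$
*for the exact flow of every prior in $\mathcal P_d$.*

Combining these statements with (4) gives the cost of the FlowADMM reconstruction.

**Corollary 1.** *Let $\tau$, $\|A\|$ and $\|A^\top y\|^2/d$ be bounded by a constant. For a class $\mathcal C$, let $\mathcal E(\mathcal C)$ be the infimum, over algorithms with $B$ flow evaluations, of the worst-case value of $\mathbb E\|\hat z-z^*\|^2$ on $\mathcal C$.*

1. *If $B\to\infty$ and $\log B=o(d)$, then $\mathcal E(\mathcal P_d)=d\,B^{-1+o(1)}$.*
2. *If $d\ge C$ and $2\le B\le d/2$, then $\mathcal E(\mathcal V_d)=\Theta(d/B)$.*
3. *If $\log B/d\to\infty$, then $\mathcal E(\mathcal P_d)$ decays faster than every power of $B$.*

For exact flows, a root mean square error of $\varepsilon$ per pixel thus costs $\varepsilon^{-2+o(1)}$ evaluations when $\log(1/\varepsilon)=o(d)$. The renoising is responsible for this cost. The map $w\mapsto D_t(tw)$ obeys the Jacobian bounds used for $\bar S_t$ in Lemma 1. ADMM without renoising therefore reaches its own fixed point to the same accuracy in $O(\log(1/\varepsilon))$ evaluations.

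## 4 Related Work

**Stochastic PnP methods.** SNORE [3] and PnP-Flow [2] use one or several noise samples per iteration. FlowADMM [4] analyzes the mean operator, building on Ryu et al. [6]. Park et al. [7] give stationarity bounds with a variance-dependent floor, and Hurault [8] proves convergence under annealed noise levels, including for exact MMSE denoisers. These are guarantees for particular algorithms. We know of no earlier lower bound for computing the mean operator or its fixed points from flow queries.

**Variance reduction.** Stein control variates [9], antithetic and quasi-Monte Carlo noise [10], and the estimators of [11] reduce variance in diffusion models in practice. Our bounds leave room for such gains on particular priors, but exclude a better worst-case exponent in high dimension. Geometric growth of the batch size is a known device [12], and Proposition 1 is a routine application of it.

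**Oracle lower bounds.** Lower bounds for stochastic fixed-point problems, such as [13], let the oracle add noise to its answers. Here the oracle is noiseless and the algorithm chooses the injected noise. The diffusion sampling lower bounds of Xun and Price [14] and Chen et al. [15] allow all noise levels, but exploit small errors in the scores. Theorem 1 uses exact answers that come from one prior at all times. Such access is known to be powerful for sampling: it reduces the dependence on the condition number to logarithmic for Gaussians [16], and it permits polylogarithmic dependence on the accuracy [17]. Kornowski [18] proves exponential hardness for deterministic smoothing of nonsmooth functions, whereas Theorem 3 concerns analytic denoisers of log-concave priors.

**Information-based complexity.** Passing from randomized algorithms to a distribution on inputs is due to Bakhvalov (see [19]). Heinrich [20] used truncated Gaussian measures against adaptive linear information; see also [21]. Zhou and Suzuki [22] simulate nonlinear oracles by batches of Gaussian linear measurements. Lower bounds for nonlinear functionals from point values appear in [23], and perturbations acting through a quadratic term are classical in functional estimation [24]. We use these ideas. What we add is a family of priors on which each flow query reveals few linear measurements, while $\bar S_t$ has curvature of full rank at every point.

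## 5 Conclusion and Limitations

In high dimension, the linear convergence of exact FlowADMM cannot be turned into a comparable worst-case guarantee per flow evaluation. On the classes studied here, late-heavy Monte Carlo has the optimal exponent for exact flows when $\log B=o(d)$. It has the optimal order for Lipschitz networks when $B\le d/2$.

**Limitations.** For exact flows, a factor $e^{C\Delta}$ separates our bounds, and we do not know whether it can be removed for polynomial budgets. The constants deteriorate as $t$ approaches $0$ or $1$, so the theorems describe rates and give no useful numerical bound at $t=0.95$. The results are worst-case and measure the distance to the FlowADMM limit, not to the ground-truth image. Structured priors may permit faster methods.

## A Proofs

We use four standard Gaussian facts. In each, $G$ has independent standard Gaussian entries.

**(G1)** Let $J\sim\mathcal N(0,\eta^2I)$ be observed through finitely many adaptively chosen linear functionals. Given the seed and the answers, $J$ is Gaussian with covariance $\eta^2\Pi$, where $\Pi$ is the orthogonal projector onto the common kernel of these functionals [19; 21, §2.2.1].

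**(G2)** If $f\in C^2$ has bounded Hessian and $J$ is Gaussian with covariance $\eta^2\Pi$ for an orthogonal projector $\Pi$, then
$$\operatorname{Var}f(J)\ge\tfrac12\eta^4\,\|\Pi\,\mathbb E[\nabla^2f(J)]\,\Pi\|_F^2.$$
This is Bessel's inequality for the orthonormal functions $(G_i^2-1)/\sqrt2$ and $G_iG_j$, $i<j$, after two integrations by parts.

**(G3)** If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(G)\le1$ and $\mathbb P(f(G)>\mathbb Ef(G)+s)\le e^{-s^2/2}$ for $s\ge0$.

**(G4)** For $J\in\mathbb R^{q_0}\otimes\dots\otimes\mathbb R^{q_n}$, let $\|J\|_*$ be the maximum of $\langle J,e_0\otimes\dots\otimes e_n\rangle$ over unit vectors $e_l$. This norm is $1$-Lipschitz in the Euclidean norm, and $\mathbb E\|G\|_*\le\sum_l\sqrt{q_l}$. The bound follows by Sudakov–Fernique comparison with $\sum_l\langle G_l,e_l\rangle$, since $1-\prod_la_l\le\sum_l(1-a_l)$ for $a_l\in[-1,1]$.

### A.1 The exact iteration

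**Proof of Lemma 1.** The negative log-density of $x_1$ given $x_t=x$ has Hessian between $(1/c-1/2)I$ and $(1/c+1/2)I$. By the Cramér–Rao and Brascamp–Lieb inequalities, its covariance lies between the inverses of these matrices. Since $\nabla D_t=(\alpha_t/c)\operatorname{Cov}(x_1\mid x_t)$,
$$\frac{\alpha_t}{1+c/2}\,I\preceq\nabla D_t\preceq\frac{\alpha_t}{1-c/2}\,I.$$
The lower constant is positive. The upper one equals $t/(t^2+(1-t)^2/2)$, which is less than $2$ because $3t^2-3t+1>0$. This proves condition 1.

Next, $\nabla\bar S_t=t\,\mathbb E\nabla D_t$ is symmetric with spectrum in
$$\Big[\frac b{1+c/2},\frac b{1-c/2}\Big]\subset\Big[\frac b2,1-\frac c2\Big]\subset[1-\rho,\rho],$$
which proves condition 2. Finally, $\nabla\log P_ce^V$ is a weighted average of $\nabla V$, so (3) gives condition 3. ∎

**Proof of Lemma 2.** The map $Q=2\operatorname{prox}_{\tau F_y}-I$ is nonexpansive. Since $u_{k+1}=w_k-z_{k+1}$,
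$$w_{k+1}=\tfrac12w_k+\tfrac12Q(2z_{k+1}-w_k).\tag{6}$$
Thus $w_{k+1}=T(w_k)$ with $T=\frac12I+\frac12Q\circ(2\bar S_t-I)$. By condition 2, both $T$ and $\bar S_t$ are $\rho$-Lipschitz.

At the fixed point, $z^*=\operatorname{prox}_{\tau F_y}(2z^*-w^*)$, that is, $w^*=z^*-\tau\nabla F_y(z^*)$. The map $z\mapsto z-\bar S_t(z-\tau\nabla F_y(z))$ therefore vanishes at $z^*$. It is $(2+\tau\|A\|^2)$-Lipschitz, which gives (4).

Let $\epsilon=\|\bar S_t(w^*)-\bar S_t'(w^*)\|$. Then $\|T(w^*)-T'(w^*)\|\le\epsilon$. Hence both $\|w^*-w'^*\|$ and $\|z^*-z'^*\|$ are at most $\epsilon+\rho\|w^*-w'^*\|$, and (5) follows. ∎

### A.2 The hard priors

Define the positive constants
$$\chi=\beta e^{-2\beta^2},\qquad \nu=\tfrac12(1-e^{-\beta^2})^2,\qquad\delta=\min\{\kappa/4,\chi/6\}\le\tfrac18.$$
For scalar $Z$ and every $\mu\in\mathbb R$, direct computation gives
$$\operatorname{Var}\sin(\mu+\beta Z)=\tfrac12(1-e^{-\beta^2})(1+e^{-\beta^2}\cos2\mu)\ge\nu.\tag{7}$$

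Take integers $n,q\ge1$, and put $m=nq+1$ and $M=2q^n$. Write a point of $\mathbb R^m$ as $x=(a,\xi_1,\dots,\xi_n)$ with $a\in\mathbb R$ and $\xi_l\in\mathbb R^q$. With the sine acting entrywise, define
$$e(a)=\begin{pmatrix}\cos a\\ \sin a\end{pmatrix},\qquad\phi(\xi)=\bigotimes_{l=1}^n\frac{\sin\xi_l}{\sqrt q},\qquad\psi(x)=e(a)\otimes\phi(\xi)\in\mathbb R^M.$$
Let $h_J=\langle J,\psi\rangle$. Call the tensor $J\in\mathbb R^M$ *admissible* if $\|J\|_*\le\delta/(n+1)$.

Given disjoint blocks $x^{(1)},x^{(2)},\dots$ of $m$ coordinates of $\mathbb R^d$ and admissible tensors $J_1,J_2,\dots$, set
$$p(dx)=\prod_i\big(1+h_{J_i}(x^{(i)})\big)\,\gamma(dx).\tag{8}$$
This measure has total mass one because $\psi$ has Gaussian mean zero.

**Lemma 3.** *The prior (8) belongs to $\mathcal P_d$. The answer to a query of order $r$ is determined by at most $(m+1)^{r+1}$ linear functionals of each $J_i$. These functionals depend only on the query.*

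**Proof.** Let $J$ be admissible, and let $u=(u_0,\dots,u_n)$ be a unit vector split like $x$. The $l$-th tensor factor of $\psi$ has norm at most $1$. Its first and second derivatives along $u$ have norms at most $\|u_l\|$ and $\|u_l\|^2$. The product rule gives
$$|\partial_u^jh_J|\le\|J\|_*\Big(\sum_l\|u_l\|\Big)^j\le(n+1)\|J\|_*\le\delta,\qquad j=0,1,2.$$
So $\log(1+h_J)$ has gradient norm at most $2\delta\le\kappa$ and Hessian norm at most $2\delta+4\delta^2\le\kappa$. The blocks are disjoint, so $p\in\mathcal P_d$.

Each entry of $\psi$ is a multiple of a product of $n+1$ sines or cosines of distinct variables. Therefore
$$P_{c_s}e^V(x)=\prod_i\big(1+e^{-c_s(n+1)/2}\,h_{J_i}(x^{(i)})\big).\tag{9}$$
By (1), the answer at $(s,x)$ is determined by the partial derivatives of orders $0,\dots,r+1$ of each $h_{J_i}$ at $\alpha_sx^{(i)}$. There are at most $(m+1)^{r+1}$ of them per block, and they are linear in $J_i$. ∎

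Let $\ell$ be the $C^2$ function that equals $\log(1+u)$ on $[-\delta,\delta]$ and is quadratic on each remaining half-line. It satisfies $|\ell''+1|\le3\delta$ and $|\ell(u)|\le|u|+u^2$. Put $\omega=e^{-c(n+1)/2}$. For $\mu\in\mathbb R^m$ and any $J\in\mathbb R^M$, define
$$\Phi_\mu(J)=\mathbb E\big[Z_0\,\ell\big(\omega h_J(\mu+\beta Z)\big)\big],$$
where $Z_0$ is the $a$-coordinate of $Z$.

Let $a_i$ index the $a$-coordinate of block $i$. Equations (3) and (9), with Gaussian integration by parts, show that for the prior (8),
$$[\bar S_t(w)-bw]_{a_i}=\frac c\beta\,\Phi_{bw^{(i)}}(J_i).\tag{10}$$

The next lemma is the main estimate. It is uniform in $\mu$, which lets the algorithm choose $\hat w$ freely.

**Lemma 4.** *Let $\theta=\frac\chi2\omega^2(\nu/q)^n$, so that $\theta\ge(Cq)^{-n}$. Fix $\mu\in\mathbb R^m$.*

1. *Every average of $\nabla^2\Phi_\mu(J)$ over a probability distribution of $J$ has all singular values at least $\theta$.*
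2. *There is a subspace $\mathcal L_\mu$ of dimension $M/2$ such that $u^\top\nabla^2\Phi_\mu(J)u\ge\theta\|u\|^2$ for all $u\in\mathcal L_\mu$ and all $J$.*

**Proof.** Evaluate $e,\phi,\psi$ at $\mu+\beta Z$, and let $\Gamma=\mathbb E\phi\phi^\top$. By independence, $\Gamma$ is a tensor product of $n$ second-moment matrices. Each dominates its covariance matrix, which is diagonal with entries at least $\nu/q$ by (7). Hence $\Gamma\succeq(\nu/q)^nI$.

Differentiating under the expectation gives
$$\nabla^2\Phi_\mu(J)=-\omega^2\,\mathbb E[Z_0\psi\psi^\top]+\omega^2\,\mathbb E[Z_0(\ell''+1)\psi\psi^\top].$$
Let $\mu_0$ be the $a$-coordinate of $\mu$. The double-angle formulas yield
$$\mathbb E[Z_0ee^\top]=\chi O,\qquad O=\begin{pmatrix}-\sin2\mu_0&\cos2\mu_0\\ \cos2\mu_0&\sin2\mu_0\end{pmatrix}.$$
The matrix $O$ is symmetric with eigenvalues $1$ and $-1$. The first expectation in the Hessian is $\chi\,O\otimes\Gamma$. The second lies between $\pm3\delta\,I_2\otimes\Gamma$ in the semidefinite order, because $ee^\top\preceq I_2$ and $\mathbb E|Z_0|\le1$.

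With $W=I_2\otimes\Gamma^{1/2}$, we obtain
$$\nabla^2\Phi_\mu(J)=\omega^2\,W(-\chi\,O\otimes I+\Xi_J)\,W,\qquad\|\Xi_J\|\le\chi/2.$$
Averaging over $J$ preserves this form. The middle factor has all singular values at least $\chi/2$, which proves part 1. For part 2, take the $W$-invariant subspace $\mathcal L_\mu=\ker(O+I)\otimes\mathbb R^{q^n}$. ∎

### A.3 Randomized algorithms

**Lemma 5.** *Let $q\ge2$. There is a distribution $\pi$ on admissible tensors with the following property. If a randomized procedure makes at most $M/4$ adaptive linear measurements of $J\sim\pi$ and outputs $(\hat\mu,\hat\Phi)$, then*
$$\mathbb E\big(\hat\Phi-\Phi_{\hat\mu}(J)\big)^2\ge C^{-n}q^{-n-2}.$$

**Proof.** Let $\Lambda\ge1$ be a constant chosen below. First take $J\sim\mathcal N(0,\eta^2I_M)$ with
$$\eta=\frac{\delta}{(\Lambda+1)(n+1)^2\sqrt q}.$$
Let $\mathcal A$ be the event that $J$ is admissible. By (G4), $\mathbb E\|G\|_*\le(n+1)\sqrt q$, so (G3) gives
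$$\mathbb P(\mathcal A^c)\le\exp(-\Lambda^2(n+1)^2q/2).$$
Define $\pi$ as the law of $J$ given $\mathcal A$.

Extend the procedure to all $J$ by letting it stop and output zero wherever it is undefined. On $\mathcal A$ we have $|\Phi_\mu(J)|\le1$ for every $\mu$. We may therefore clip $\hat\Phi$ to $[-1,1]$ without increasing the error under $\pi$.

Under the unconditioned Gaussian law, condition on the seed and the answers. Then $\hat\mu$ and $\hat\Phi$ are fixed. By (G1), $J$ is Gaussian with covariance $\eta^2\Pi$, and $\Pi$ has corank at most $M/4$. Let $H$ be the conditional mean of $\nabla^2\Phi_{\hat\mu}(J)$. The matrix
$$H-\Pi H\Pi=(I-\Pi)H+\Pi H(I-\Pi)$$
has rank at most $M/2$. For $u$ in its kernel, Lemma 4 gives $\|\Pi H\Pi u\|=\|Hu\|\ge\theta\|u\|$. Hence $\|\Pi H\Pi\|_F^2\ge M\theta^2/2$. Applying (G2) and averaging,
$$\mathbb E\big(\hat\Phi-\Phi_{\hat\mu}(J)\big)^2\ge\sigma^2:=\tfrac14\eta^4M\theta^2\ge(\Lambda+1)^{-4}C^{-n}q^{-n-2},$$
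where $C$ does not depend on $\Lambda$.

It remains to remove $\mathcal A^c$. For every $\mu$ we have $|\Phi_\mu(J)|\le\|J\|_*+\|J\|_*^2$. Since $\mathbb E\|J\|_*\le1$ and $\eta\le1$, (G3) bounds the fourth moment of the error by an absolute constant. By Cauchy–Schwarz, $\mathcal A^c$ contributes at most $C\exp(-\Lambda^2(n+1)^2q/4)$ to the mean squared error.

For a sufficiently large constant $\Lambda$, this is at most $\sigma^2/2$ for all $n\ge1$ and $q\ge2$. The error under $\pi$ is then at least $\sigma^2/2$. ∎

**Lemma 6.** *If $B\ge2$ and $d\ge C\log B$, there are integers $n\ge1$ and $q\ge2$ such that*
$$m\le d,\qquad B(m+1)^{r+1}\le M/4,\qquad n+\log q\le C\Delta,\qquad q^n\le Be^{C\Delta}.$$

**Proof.** Put $L=\log B$ and
$$q=\Big\lfloor\min\big\{e^{2+\sqrt L},\sqrt{d/L}\big\}\Big\rfloor.$$
For $d\ge49L$ we have $q\ge7$, $\log q\le C\Delta$ and $L/\log q\le4\Delta$.

Let $n$ be the least positive integer with $q^n\ge2B(nq+2)^{r+1}$, which is the second required inequality. For $j$ above a constant depending only on $r$,
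$$2(jq+2)^{r+1}\le2(3j)^{r+1}q^{r+1}\le q^{j/2+r+1}.$$
Hence $n\le C+2L/\log q$. This gives both $n\le C\Delta$ and $n\le CL$. Consequently $m\le C\sqrt{dL}+1\le d$ once $d/L$ is large enough.

Finally, minimality of $n$ gives $q^n\le2Bq(3nq)^{r+1}\le Be^{C\Delta}$. ∎

**Proof of Theorem 1.** Take $n,q$ from Lemma 6. Use the prior (8) with $\lfloor d/m\rfloor$ blocks and independent $J_i\sim\pi$.

Fix $i$, and regard the other tensors as part of the seed. By Lemma 3, the algorithm can be simulated with at most $M/4$ adaptive linear measurements of $J_i$. Let the simulation output
$$\hat\mu=b\hat w^{(i)},\qquad\hat\Phi=\frac\beta c\,[\hat z-b\hat w]_{a_i}.$$
By (10) and Lemma 5, coordinate $a_i$ of $\hat z-\bar S_t(\hat w)$ has mean square at least $C^{-n}q^{-n-2}$. Summing over the blocks and using Lemma 6,
$$\mathbb E\|\hat z-\bar S_t(\hat w)\|^2\ge\Big\lfloor\frac dm\Big\rfloor C^{-n}q^{-n-2}\ge d\,C^{-n}q^{-n-3}\ge\frac dB\,e^{-C\Delta}.$$
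This is an average over priors in $\mathcal P_d$, so at least one of them satisfies the bound. ∎

**Proof of Remark 1.** Use (8) with a single block. Then $\int g\,dp=\int g\,d\gamma+\langle J,\int g\psi\,d\gamma\rangle$ amounts to one linear measurement of $J$. Apply (10) and Lemmas 5 and 6. ∎

**Proof of Theorem 2.** In this proof, the block size is $m=\max\{2B,m_0\}\le d$, where $m_0\ge2$ is a constant chosen below. Put
$$\phi(x)=\frac{\sin x}{\sqrt m},\qquad g(u)=\sqrt{1+u^2}-1.$$
Call a matrix $J\in\mathbb R^{m\times m}$ admissible if its operator norm satisfies $\|J\|\le3\sqrt m$.

On each of $\lfloor d/m\rfloor$ blocks, let $f(x)=\frac16g(J\phi(x))$, with $g$ acting entrywise and a separate admissible $J$ for each block. Set $f=0$ on the remaining coordinates. Then $f$ is $\frac12$-Lipschitz and $\|f\|\le\sqrt d$. Define the field through
$$D_s(x)=\alpha_sx+c_sf(\alpha_sx),\qquad\text{so that}\qquad\bar S_t(w)=bw+c\,\mathbb Ef(bw+\beta Z).$$

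Since $0<\alpha_t<4/3$, the map $D_t-I$ has Lipschitz constant at most $|\alpha_t-1|+\alpha_t/2<1$. The map $2\bar S_t-I$ has Lipschitz constant at most $|2b-1|+bc\le1-bc=2\rho-1$. Condition 3 is immediate, so the field lies in $\mathcal V_d$.

Consider one block with a standard Gaussian matrix $J$. By (G3) and (G4), it is admissible with probability at least $1-e^{-m/2}\ge\frac12$. Each query is determined, on this block, by one product of $J$ with a known vector. Up to a known shift and the factor $c/6$, the algorithm must estimate the vector $\Phi$ with entries
$$\Phi_j=\mathbb E_Z\,g\big(\langle J_j,\phi(\hat\mu+\beta Z)\rangle\big),$$
where $J_j$ is row $j$ and $\hat\mu$ is the block of $b\hat w$. As in Lemma 5, extend the algorithm to all $J$. Since $\|\Phi\|\le\|J\|$, we may project its estimate $\hat\Phi$ onto the ball of radius $3\sqrt m$.

Given the seed and the products, (G1) shows that every row is Gaussian with the same covariance $\Pi$, a projector of rank at least $m-B\ge m/2$. The Hessian of $\Phi_j$ in $J_j$ is
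$$H_j=\mathbb E_Z\big[g''(\langle J_j,\phi\rangle)\,\phi\phi^\top\big]\succeq0.$$
The function $g''(u)=(1+u^2)^{-3/2}$ is convex and decreasing in $u^2$. For admissible $J$, Jensen's inequality therefore gives $\sum_jg''(\langle J_j,\phi\rangle)\ge10^{-3/2}m$. By (7), $\mathbb E_Z\|\Pi\phi\|^2\ge\nu/2$. Thus
$$\mathbb E\sum_j\operatorname{tr}(\Pi H_j)\ge10^{-3/2}\,m\nu/4.$$
Let $\bar H_j$ be the conditional mean of $H_j$. By (G2), Cauchy–Schwarz and Jensen,
$$\mathbb E\|\hat\Phi-\Phi\|^2\ge\frac12\,\mathbb E\sum_j\|\Pi\bar H_j\Pi\|_F^2\ge\frac1{2m^2}\Big(\mathbb E\sum_j\operatorname{tr}(\Pi H_j)\Big)^2\ge\frac{\nu^2}{32000}.$$

The fourth moment of the error is at most $Cm^2$, so inadmissible matrices contribute at most $Cme^{-m/4}$. For $m_0$ large enough, the mean squared error conditioned on admissibility is at least $1/C$.

Draw the blocks independently from this conditioned law and sum as in Theorem 1. The total is at least $\lfloor d/m\rfloor/C\ge d/(CB)$. ∎

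### A.4 Deterministic algorithms

**Proof of Theorem 3.** Run the algorithm on the exact flow of $\gamma$, and record its queries and its output $(\hat w,\hat z)$. We construct a prior of the form (8) with the same answers to these queries. The algorithm then has the same output on both priors. Its residual on one of them is at least $\frac12\|\bar S_t(\hat w)-b\hat w\|$, where $\bar S_t$ belongs to the new prior.

Since $\Phi_\mu(0)=0$, Taylor's formula and Lemma 4 give
$$\Phi_\mu(J)+\Phi_\mu(-J)\ge\theta\|J\|^2\qquad\text{for }J\in\mathcal L_\mu,\tag{11}$$
where $\|J\|$ is the Euclidean norm.

*Part 1.* Take $n,q$ from Lemma 6 and use $\lfloor d/m\rfloor$ blocks. For block $i$, put $\mu=b\hat w^{(i)}$. Intersect $\mathcal L_\mu$ with the kernels of the at most $M/4$ functionals that Lemma 3 associates with the recorded queries. The resulting subspace has dimension at least $M/4$. Let $\Pi$ be the projector onto it.

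By Jensen's inequality, (G3) and (G4),
$$\mathbb E\|\Pi G\|_*^2\le\mathbb E\|G\|_*^2\le2(n+1)^2q,\qquad\text{while}\qquad\mathbb E\|\Pi G\|^2\ge M/4.$$
So the subspace contains some $J\ne0$ with
$$\|J\|^2\ge\frac{M\,\|J\|_*^2}{8(n+1)^2q}.$$
Scale it so that $\|J\|_*=\delta/(n+1)$. By (11), one of the choices $J_i=\pm J$ has $\Phi_\mu(J_i)\ge C^{-n}/q$.

These tensors leave all recorded answers unchanged, and (10) gives
$$\|\bar S_t(\hat w)-b\hat w\|^2\ge\lfloor d/m\rfloor\,C^{-n}q^{-2}\ge d\,e^{-C\Delta}.$$

*Part 2.* The class $\mathcal P_d$ and formula (1) do not depend on the choice of orthonormal coordinates. Choose coordinates in which all query points and $\hat w$ vanish on the first $d-B-1$ positions. Take $q=1$ and $n=r+2$, and place $\lfloor(d-B-1)/(r+3)\rfloor\ge d/C$ blocks in these positions.

Every $h_J$ now contains a product of $r+2$ sines, so its derivatives of orders $0,\dots,r+1$ vanish at the origin. By the proof of Lemma 3, all answers equal those of $\gamma$.

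For $q=1$ we have $\|J\|_*=\|J\|$. By (11), some admissible $J\in\mathcal L_0$ has $\Phi_0(J)\ge1/C$. Using it in every block gives $\|\bar S_t(\hat w)-b\hat w\|^2\ge d/C$. ∎

### A.5 Upper bounds

**Proof of Proposition 1.** The number of evaluations is at most $K+B/2\le B$.

Write $z_{k+1}=\bar S_t(w_k)+e_k$. By condition 1, $D_t$ is $2$-Lipschitz, so one sample has total variance at most $4d$. Hence $\mathbb E\|e_k\|^2\le4d/N_k$.

Equation (6) also holds for the Monte Carlo iteration. It follows that both $\|w_{k+1}-w^*\|$ and $\|z_{k+1}-z^*\|$ are at most $\rho\|w_k-w^*\|+\|e_k\|$. Minkowski's inequality gives
$$\big(\mathbb E\|z_K-z^*\|^2\big)^{1/2}\le\rho^K\|w_0-w^*\|+\sum_{j=0}^{K-1}\rho^j\sqrt{\frac{4d}{N_{K-1-j}}}\le\rho^K\|w_0-w^*\|+\sqrt{\frac{8d}{(1-\rho)B}}\sum_{j\ge0}\rho^{j/2}.$$
Moreover,
$$\|w_0\|\le(1+\tau)\|A^\top y\|,\qquad\|w^*\|\le\frac{\|T(0)\|}{1-\rho}\le\frac{\sqrt d+\tau\|A^\top y\|}{1-\rho}.$$
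Squaring, and using $\rho^{2K}\le\rho^{B-1}\le C/B$, proves the claim. ∎

**Proof of Proposition 2.** Let $w^\circ$ be the fixed point $w^*$ for the prior $\gamma$, which is known without queries. By (5), $\|w^*-w^\circ\|\le\sqrt d/(1-\rho)$ for every prior in $\mathcal P_d$. Define
$$U(\zeta)=\frac{P_ce^V(bw^\circ+\zeta)}{P_ce^V(bw^\circ)}.$$
By (1), one flow evaluation gives $\nabla\log U$ at any chosen point.

For real $\zeta$ we have $|\log U(\zeta)|\le\sqrt d\,\|\zeta\|$. The Gaussian convolution extends to an entire function. An imaginary shift $i\zeta'$ multiplies the modulus of its kernel by $e^{\|\zeta'\|^2/(2c)}$. Thus, on $\mathbb C^d$,
$$\max\big\{|U(\zeta)|,\ \|\nabla U(\zeta)\|/\sqrt d\big\}\le\exp\Big(\sqrt d\,\|\zeta\|+\frac{\|\zeta\|^2}{2c}\Big).$$

Let $L\ge d$, and let $\mathbb B$ be the real ball about the origin of radius $R=(3+1/(1-\rho))\sqrt L$. For two priors with functions $U$ and $\tilde U$, put
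$$\Psi=\nabla\log U-\nabla\log\tilde U,\qquad Y=U\tilde U\,\Psi=\tilde U\nabla U-U\nabla\tilde U.$$
The function $Y$ is entire. For a constant $C_1$, we have $\|Y\|\le e^{C_1L}$ on the complex ball of radius $eR$, and $|\log(U\tilde U)|\le C_1L$ on $\mathbb B$. By Cauchy's estimate on complex lines, the Taylor polynomial of $Y$ of total degree $n$ approximates $Y$ on $\mathbb B$ within $e^{C_1L-n}$.

Let $N=\binom{n+d}d$. Choose $N$ nodes in $\mathbb B$ that maximize the absolute Vandermonde determinant for polynomials of degree at most $n$ (Fekete points). By Cramer's rule, their Lagrange polynomials are bounded by $1$ on $\mathbb B$.

Suppose $\|\Psi\|\le e^{-n}$ at the nodes. The Taylor polynomial then has norm at most $2e^{C_1L-n}$ at the nodes, and at most $2Ne^{C_1L-n}$ on $\mathbb B$. Hence
$$\sup_{\mathbb B}\|\Psi\|\le3Ne^{2C_1L-n}.$$
Take $n=\lceil C_2L\rceil$ with $C_2$ a large constant. Since $N\le(e(1+n/d))^d$, we get $3N\le e^{n/2}$ and therefore $\sup_{\mathbb B}\|\Psi\|\le e^{-L}$. We also get $N\le(C_3L/d)^d$ for a constant $C_3$.

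By (G3), the point $b(w^*-w^\circ)+\beta Z$ lies outside $\mathbb B$ with probability at most $e^{-2L}$. Also, $\|\Psi\|\le\sqrt d$ on all of $\mathbb R^d$. By (3), the two mean operators differ by at most $2e^{-L}$ at $w^*$. By (5), the two reconstructions differ by at most $2e^{-L}/(1-\rho)$.

Set $L=dB^{1/d}/C_3$. Then $N\le B$, and $L\ge d$ whenever $B\ge C_3^d$. Fix in advance a countable list of priors in $\mathcal P_d$ whose values of $\nabla\log U$ at the nodes are dense among all values attained on $\mathcal P_d$. The algorithm queries the nodes, selects the first listed prior that matches every value within $e^{-n}$, and returns its reconstruction. The preceding estimate gives the stated error. ∎
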